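# A Full-Rank or Generic Human Is Replaceable Only When a Finite Controller Is Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human-assisted agent sees a human's intended action before choosing its own. Zhang and Bareinboim showed that the human can be removed at no loss if she has no private information. We study the converse in finite discounted environments with persistent unobserved confounders, assuming neither mixing nor a counterfactual Markov property. Suppose that the human's policy has full rank, however noisy it is. We prove that if she can be removed at no loss, then a finite-state controller is exactly optimal. We bound its size explicitly, independently of the reward, the discount factor and the initial belief. The exponent in this bound is optimal, and the conclusion fails in some environment for every rank-deficient human. In any fixed environment, the same implication holds, without a size bound, for almost every human, even with only two actions. For full-rank humans we also prove an approximate version, and we give an algorithm that decides exactly whether the human can be removed. The algorithm halts except possibly at one noise level or on a proper algebraic set of rewards and discount factors.

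**CCS Concepts:** Computing methodologies → Causal reasoning and diagnostics; Planning under uncertainty

**Keywords:** Causal Inference; Value of Information; POMDP; Finite-State Controller

## 1. INTRODUCTION

Consider a hospital where a computer agent selects treatments after hearing what the attending physician would have prescribed. The physician notices features of the patient that never reach the database, so her suggestion can be useful even when it is a poor prescription. Her time is also expensive. The hospital would like to know when it can stop consulting her without harming its patients.

The use of intended actions as evidence was introduced for bandits in [2]. Zhang and Bareinboim [18] extended it to sequential problems, comparing the human-assisted agent (HA agent) with the human-replacing agent (HR agent). Their Thm. 4 shows that the two have equal value if the human observes nothing beyond what the agent observes. Later work studies the trade-off between autonomy and optimality [19], and the identification and learning of policies that use intentions [7, 15, 17].

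A real physician does have private information, so that theorem does not apply to her. Graphical criteria for the value of information [16] do not settle her case either, since they determine whether an observation is useful in *some* model with a given diagram. For a single decision the answer is elementary: a signal is worthless exactly when one action remains optimal at every posterior [5]. With persistent confounders there are infinitely many histories to consider, optimal policies may need infinite memory, and exact questions about the optimal value are undecidable in general [10].

We show that a replaceable human forces the problem to be finite. The closest precedents we know are Rabin's theorem that an isolated cut-point defines a regular language [12], its analogues for noisy analog computation [9], and Sondik's finitely transient policies, which have piecewise linear values [14]. The arguments of [9, 12] cover a compact state space by finitely many balls. This is unavailable here, because a noisy suggestion changes probabilities only by bounded *factors*, and log-beliefs range over an unbounded set. We prove instead that accumulated suggestions can stretch the gaps between log-probabilities in proportion to their size. The first $t$ steps of an optimal policy then contain only polylogarithmically many different continuation values, and such slow growth forces finiteness.

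Our contributions are the following.

1. If a full-rank human is replaceable, a controller of explicitly bounded size is exactly optimal (Thm. 1). The rank condition and the exponent of the bound are both sharp (Thm. 2).
2. In any environment with no optimal finite controller, the replaceable humans lie on finitely many hyperplanes. This requires no rank condition (Thm. 3).
3. For a fixed environment and discount factor, a full-rank human whose advice is worth $\varepsilon$ can be replaced, at cost $2\varepsilon$, by a controller of size polylogarithmic in $1/\varepsilon$ (Thm. 4).
4. Replaceability of a full-rank human is decidable, apart from one noise level and from exact ties between small controllers (Thm. 5).

## 2. PRELIMINARIES AND NOTATIONS

We use the partially observed model of [18, Sec. 5], with the observed and hidden parts of the state written separately.

**Definition 1.** *(Environment and human).* An environment has finite sets $S$ of observed states, $U$ of confounder values and $X$ of treatments, with $n=|U|\ge2$ and $|X|\ge2$. It has transition matrices
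$$T^{s,x,s'}(u,u')=P(s',u'\mid s,u,do(x)),$$
a reward $r(s,u,x)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A *human* is a kernel $g(x'\mid s,u)$. At each step she draws an intention $x'\in X$ using fresh randomness. The intention affects the system only through the agent's decision.

Every finite POMDP has this form, with $s$ the latest observation. Observed outcomes are included in $s$. Let $p$ be the smallest positive transition probability, and put $\Lambda=\ln(n+1/p)$.

An HR agent sees the observed states. An HA agent also sees the current and past intentions. Their optimal discounted values from state $s$ and belief $z$ are $V(s,z)\le V^g(s,z)$. We extend both homogeneously to nonnegative row vectors $z$. They are convex and continuous in $z$, and are attained by deterministic policies. The human is *replaceable* at $(s_0,z_0)$ if $V^g(s_0,z_0)=V(s_0,z_0)$.

**Definition 2.** *(Controller).* A controller has finitely many nodes, one of them initial. Each node specifies a treatment and, for each next observed state, a next node. A controller does not see intentions.

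**Definition 3.** *(Resolution).* Let $G_s$ be the $U\times X$ matrix $g(\cdot\mid s,\cdot)$. The human has *full rank* if every $G_s$ has rank $n$. She has *resolution* $\delta>0$ if every $G_s$ has a right inverse $G_s^+$ with $\|G_s^+\|_{\infty\to\infty}\le1/(2\delta)$.

Full rank is equivalent to having some positive resolution, and always $\delta\le1/2$. This is a form of the observability condition of [6]. It places no requirement on the quality of the human's decisions.

Fix an optimal HR policy $\sigma$. A *history* $h$ is a sequence $s_0,\dots,s_t$ of positive probability under $\sigma$, and $t$ is its length. Let $T_1,\dots,T_t$ be its transition matrices and put $z_h=z_0T_1\cdots T_t$. Let $\alpha_h(u)$ be the value of continuing with $\sigma$ after $h$ when the confounder is $u$. The *label* of $h$ consists of $s_t$, the support of $z_h$, and the restriction of $\alpha_h$ to that support.

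Logarithms of vectors are taken on their supports. A positive entry of $zT_l$ lies between $p$ and $n$ times the largest entry of $z$ that contributes to it. Hence
$$\text{each coordinate of }\ln(zT_l)\text{ is within }\Lambda\text{ of some coordinate of }\ln z.\tag{1}$$

## 3. A MOTIVATING EXAMPLE

A patient has one of two equally likely conditions. At each visit a test reports the condition correctly with probability $2/3$, and the agent earns an unobserved unit of reward for choosing the matching treatment.

Suppose first that the condition is redrawn at every visit, and that the physician independently identifies it with probability $0.6$. She has private information and full rank. She is nevertheless replaceable, since her opinion never outweighs the test. Following the latest test is optimal.

Now suppose that the condition never changes. The optimal HR agent follows the majority of all past tests, which no controller can do. By Thm. 1 below, every full-rank physician is then strictly useful.

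Finally, keep the condition fixed, but let each condition produce one of two equally likely symptoms, redrawn at every visit. The physician suggests the first treatment with probabilities $q_1,q_2$ for the symptoms of one condition and $q_3,q_4$ for those of the other. If $q=(0.1,0.9,0.3,0.7)$, she reacts differently to all four symptoms but says nothing about the condition. She is replaceable although infinite memory is needed. This depends on the coincidence $q_1+q_2=q_3+q_4$, and Thm. 3 shows that some such linear coincidence is always required.

## 4. THE HUMAN-REPLACING AGENT AS A FINITE CONTROLLER

**Theorem 1.** *Let $A=3|S|\,n!\,(30n^3\Lambda/\delta)^{n-1}$. Let $K$ be the least positive integer with $AK^n<2^K-1$, and put $N=AK^n$. If a human of resolution $\delta$ is replaceable at $(s_0,z_0)$, then a controller with at most $N$ nodes attains $V^g(s_0,z_0)$.*

Here $K=O(\log A)$, and $N$ does not depend on $r$, $\gamma$ or $z_0$. The proof uses three lemmas.

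**Definition 4.** *(Tilt).* Consider vectors $z_0D_0T_1D_1\cdots T_tD_t$ with diagonal matrices $D_l$. Such a vector is an *intention vector* of $h$ if $D_l=\operatorname{diag}g(x'_l\mid s_l,\cdot)$ for some $x'_0,\dots,x'_t$. It is a *$\delta$-tilt* of $h$ if all diagonal entries lie in $[e^{-\delta},e^\delta]$.

**Lemma 1.** *Suppose that $g$ is replaceable. Let $\beta$ be the value vector of any continuation after $h$, which may use later intentions. Then $z\cdot(\alpha_h-\beta)\ge0$ for every nonnegative combination $z$ of intention vectors of $h$. If $g$ has resolution $\delta$, this includes every $\delta$-tilt.*

*Proof.* Suppose the inequality fails for an intention vector. An HA agent could follow $\sigma$ and switch to $\beta$ on seeing $h$ and those intentions, and would strictly beat $\sigma$. This proves the first claim.

For $f\in[e^{-\delta},e^\delta]^U$, the vector $\varphi=\mathbf 1+G_s^+(f-\mathbf 1)$ is nonnegative and satisfies $G_s\varphi=f$. Expanding each $D_l$ in this way proves the second claim. □

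**Lemma 2.** *Let $\mathcal H$ be a finite set of histories containing the initial one. Suppose that every one-step extension of a member has the same label as some member. Then an optimal HR controller exists with one node for each label in $\mathcal H$.*

*Proof.* Choose a representative $h\in\mathcal H$ of each label. Its node plays $\sigma(h)$ and, on observing $s'$, moves to the label of $hs'$. The confounder always remains in the support recorded by the current label. On these supports, the controller's values and the vectors $\alpha_h$ satisfy the same discounted linear equations, whose solution is unique. □

The next lemma is the main step. A small distortion at every visit can produce a large distortion at the end, provided that the latter is a Lipschitz function of log-probability.

**Lemma 3.** *(Stretching). Let $h$ have length $t$, and put $y=\ln z_h$. Let $F:\mathbb R\to\mathbb R$ be $c$-Lipschitz, where $c=\delta/(3\Lambda)$, and suppose $|F|\le\delta(t+1)/3$. If $|e_u|\le\delta/3$ for all $u$, then the vector with entries $z_h(u)\exp(F(y_u)+e_u)$ is a $\delta$-tilt of $h$.*

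*Proof.* Put
$$z_l=z_0T_1\cdots T_l,\qquad F_l=\frac{l+1}{t+1}F,\qquad z'_l(u)=z_l(u)\,e^{F_l(\ln z_l(u))}.$$
Fix $j$ in the support of $z_l$, and draw $i$ from the backward kernel
$$\pi_l(i\mid j)=z_{l-1}(i)\,T_l(i,j)/z_l(j).\tag{2}$$
The ratio $\rho=z_{l-1}(i)/z_l(j)$ satisfies $\rho\le1/p$ and $\mathbb E[1/\rho]\le\sum_iT_l(i,j)\le n$. Thus $R=\max(\rho,1/\rho)$ has mean at most $e^\Lambda$. By the Lipschitz condition,
$$\mathbb E R^{-c}\le\frac{(z'_{l-1}T_l)(j)}{z_l(j)\,e^{F_{l-1}(\ln z_l(j))}}\le\mathbb E R^{c}.$$
Since $c\le1$, Jensen's inequality places both ends in $[e^{-\delta/3},e^{\delta/3}]$.

Also $|F_l-F_{l-1}|\le\delta/3$ and $|F_0|\le\delta/3$. Hence $z'_0=z_0D_0$ and $z'_l=z'_{l-1}T_lD_l$, with diagonal entries in $[e^{-2\delta/3},e^{2\delta/3}]$. Absorb the factors $\exp(e_u)$ into $D_t$. □

*Proof. (Proof of Thm. 1)* Consider histories whose length satisfies $2^k\le t+1<2^{k+1}$. Sort the coordinates of $\ln z_h$, and call the differences between consecutive coordinates *gaps*. Partition the possible gaps as follows:

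- Divide $[0,\Lambda)$ into intervals of length at most $\delta/(3n)$.
- For $0\le j<k$, divide $[2^j\Lambda,2^{j+1}\Lambda)$ into intervals of length at most $2^j\delta/(3n)$.
- Divide $[2^k\Lambda,\infty)$ into intervals of length $2^k\delta/(3n)$.

By Eqn. 1, every gap is within $2^{k+2}\Lambda$ of one of at most $n^2$ differences of coordinates of $\ln z_0$. The number of intervals that can occur is therefore at most
$$(k+1)\lceil3n\Lambda/\delta\rceil+n^2(24n\Lambda/\delta+2)\le30n^3(k+1)\Lambda/\delta.$$

Suppose that $h$ and $h'$ have the same $k$, the same last state and the same ordered support $B$, and that their corresponding gaps lie in the same intervals. We claim that their labels agree.

Let $F$ be piecewise linear, zero below the smallest coordinate of $\ln z_h$ and constant above the largest. Across each gap of size at least $\Lambda$, let its increment be the change in that gap from $h$ to $h'$. Across smaller gaps let it be constant, and accumulate the changes in the numbers $e_u$ instead. Then $F$ meets the conditions of Lem. 3, and $|e_u|<\delta/3$ strictly.

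A neighborhood of $z_{h'}$ in $\mathbb R^B$ therefore consists of positive multiples of $\delta$-tilts of $h$. By Lem. 1, the linear form $z\mapsto z\cdot(\alpha_h-\alpha_{h'})$ is nonnegative on this neighborhood. It is nonpositive at $z_{h'}$, because $\sigma$ is optimal after $h'$. So it vanishes on $\mathbb R^B$, which proves the claim.

There are at most $3n!$ ordered supports. Histories of length at most $2^K-2$ thus have at most $AK^n<2^K-1$ labels. We finish as in the Morse–Hedlund theorem [11]. For some $t<2^K-2$, histories of length $t+1$ contribute no new label. Apply Lem. 2 to the histories of length at most $t$. □

Thm. 1 says that whenever autonomy is free, an exactly optimal agent can be found by searching a known finite set. We next show that its hypothesis and its exponent cannot be improved.

**Theorem 2.**

*(a) For every kernel $g(x'\mid u)$ of rank less than $n$, there is an environment in which $g$ is replaceable and no controller is optimal.*

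*(b) Fix $n\ge2$. For a sequence $\delta\to0$, there are environments with $p\ge1/(3n)$ and $|S|=O(\log(1/\delta))$ in which a human of resolution $\delta$ is replaceable and every optimal controller has at least $\delta^{-(n-1)+o(1)}$ nodes.*

*Proof.* (a) A linear dependence among the rows of $g$ has coefficients summing to zero. Its positive and negative parts give two distributions on $U$ with disjoint supports and the same law of intentions. Use them as the symptom distributions in the last example of Sec. 3. Intentions are then independent of the condition and the tests, so $g$ is replaceable.

Any controller reaches the same node after two runs of positive tests whose lengths differ by at least two. A suitable run of negative tests then produces opposite strict majorities, and the controller errs on one of them.

(b) Let $X=U=\{0,\dots,n-1\}$, with $u$ uniform and constant over time. The human names $u$ with probability $4\delta$ and otherwise answers uniformly. She has resolution $\delta$, and for $\delta\le1/8$ her log-likelihood ratios are at most $8n\delta$.

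An *$(i,j)$-test* is an observed bit whose log-odds are $2^{-j}$ if $u=i$ and $-2^{-j}$ otherwise. Using an observed clock, the environment proceeds as follows.

1. It runs the $(i,j)$-tests for all $1\le i<n$ and $1\le j\le m$.
2. It announces a uniformly random $i\ge1$, and visibly stops unless $u\in\{0,i\}$.
3. It runs new $(i,j)$-tests for $1\le j\le m+1$, and then rewards a correct guess of $u$.

After the first stage, the posterior log-odds of each $i$ against $0$ can be any odd multiple of $2^{-m}$ in $(-1,1)$. The third stage adds any odd multiple of $2^{-m-1}$ in $(-1,1)$. The sum has absolute value at least $2^{-m-1}$. For $\delta=2^{-m}/(64n^2m)$, the $nm+3$ intentions cannot change its sign, so the human is replaceable.

Any two outcomes of the first stage require different guesses after some common continuation. An optimal controller thus needs $2^{m(n-1)}$ nodes. □

## 5. HUMANS WITH FEW ACTIONS

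Full rank requires $|X|\ge|U|$, whereas a physician may choose between just two treatments. Thm. 2(a) defeats such a physician with an environment tailored to her. We now fix the environment first.

**Theorem 3.** *Fix an environment and an initial pair $(s_0,z_0)$ for which no controller attains $V(s_0,z_0)$. There are $n^2$ hyperplanes in $\mathbb R^{S\times U}$ whose union contains the vector $g(x'\mid\cdot,\cdot)$ for every replaceable human $g$ and every $x'$. In particular, $V^g(s_0,z_0)>V(s_0,z_0)$ for Lebesgue-almost every $g$.*

The proof uses a standard entropy-increment argument, which we state first.

**Lemma 4.** *For every $\theta>0$ there is $W$ with the following property. Every Markov chain $Z_0,\dots,Z_W$ on $n$ states, homogeneous or not, has a window $(a,a+w]\subseteq(0,W]$ such that*
$$\frac1{w^2}\sum_{a<b,c\le a+w}\mathbb E\,\big|\operatorname{Cov}(\xi_b,\xi_c\mid Z_a)\big|\le\theta$$
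*for all bits $\xi_b$ generated independently from the respective states $Z_b$.*

*Proof.* Take $W=J^J$. For $0\le j\le J$, partition $(0,W]$ into windows of length $J^j$, and let $a_j(c)$ be the left endpoint of the window containing $c$. The conditional entropy $H(Z_c\mid Z_{a_j(c)})$ is nondecreasing in $j$ and lies in $[0,\ln n]$. So on some window of some level $j\ge1$, the quantity
$$\Delta_c=H(Z_c\mid Z_{a_j(c)})-H(Z_c\mid Z_{a_{j-1}(c)})$$
has average at most $(\ln n)/J$.

If $b<c$ lie in different subwindows of level $j-1$, the Markov property gives $I(Z_b;Z_c\mid Z_a)\le\Delta_c$. Pinsker's inequality bounds the corresponding term by $\sqrt{\Delta_c}$. The remaining pairs form a fraction $1/J$ of all pairs. The total is at most $1/J+2\sqrt{(\ln n)/J}$, which tends to zero. □

*Proof. (Proof of Thm. 3)* Let $\mathcal Q$ be the set of vectors in the statement, and suppose that no $n^2$ hyperplanes cover it. By compactness, there is $\rho\in(0,1]$ such that
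$$\text{for any }n^2\text{ unit vectors }v_l,\text{ some }q\in\mathcal Q\text{ has }|v_l\cdot q|\ge\rho\text{ for all }l.\tag{3}$$

If only finitely many histories had no repeated label among their prefixes, Lem. 2 would give an optimal controller. By König's lemma, there is thus an infinite branch with pairwise distinct labels. Write $s_t,z_t,\alpha_t$ for the data along it. We will show that two of its labels agree.

*Choosing two times.* Let $m$ be the largest number such that, for every $G$, some $\ln z_t$ has $m$ coordinates that are pairwise at least $G$ apart. Such times can be taken arbitrarily late. By maximality, there is $G_0$ such that no $\ln z_t$ has $m+1$ coordinates pairwise at least $G_0$ apart.

We will fix constants $L$ and $W$, in that order, and then let $G\to\infty$. Take a late time $\bar t$ for $G$, and call its $m$ separated values *centers*. By Eqn. 1, at time $\bar t-l$ with $l\le L+W$, each center has a coordinate within $l\Lambda$ of it. Every other coordinate is within $G_0$ of one of these. At all these times, the support therefore splits into $m$ *clusters*, indexed by the centers.

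Put $\epsilon=\rho/(4n)$. For $L$ depending only on $|S|,n,G_0,\epsilon$, there are two times $t\ne t'$ in $[\bar t-L,\bar t]$ with the same observed state, the same support $B$ and the same clusters, and whose log-ratios within each cluster differ by at most $\epsilon$. For $i$ in a cluster $C$, we can then write
$$z_{t'}(i)=c_C\,e^{\epsilon_i}z_t(i),\qquad|\epsilon_i|\le\epsilon,\qquad M^{-1}\le c_C\le M,\tag{4}$$
where $M=e^{2(L\Lambda+G_0)}$.

The two labels differ, so $\omega_i=z_t(i)(\alpha_t(i)-\alpha_{t'}(i))$ defines a nonzero vector. Rescale it so that $\|\omega\|_1=1$. Let $\omega_C$ be its restriction to $C$, viewed in the block $s_t$ of $\mathbb R^{S\times U}$.

*Recognizing the cluster.* Let $Z_0$ be uniform on $B$. Generate $Z_b$, the confounder at time $t-b$, by the backward kernels in Eqn. 2. From any state, the probability of changing cluster tends to zero as $G\to\infty$. Indeed, a much heavier predecessor is impossible, and $\pi_l(i\mid j)\le z_{l-1}(i)/z_l(j)$ controls the lighter ones.

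For $q\in\mathcal Q$, let $\xi_b$ be a Bernoulli bit with mean $q(s_{t-b},Z_b)$. It records whether the corresponding human suggested $x'$ at that time. Take the window of Lem. 4 for a small $\theta$. Let $\mu_k\in\mathbb R^w$ be the mean of the bits in this window given $Z_a=k$.

If $k$ and $k'$ are in different clusters, then $\mu_k(b)-\mu_{k'}(b)=v_b\cdot q$, where $v_b$ is a difference of two almost disjoint distributions. For large $G$ we have $\|v_b\|_2^2\ge1/n$. The matrix $w^{-1}\sum_bv_bv_b^\top$ thus has a unit eigenvector $v_{kk'}$ with eigenvalue at least $1/(|S|n^2)$.

Apply Eqn. 3 to these eigenvectors and to the directions of the nonzero $\omega_C$. There are at most $\binom n2+n\le n^2$ of them, and none depends on $q$. We obtain $q\in\mathcal Q$ with
$$\frac{\|\mu_k-\mu_{k'}\|_2^2}{w}\ge\rho':=\frac{\rho^2}{|S|n^2},\qquad|\omega_C\cdot q|\ge\frac\rho n\|\omega_C\|_1.\tag{5}$$

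Guess the cluster of the mean $\mu_k$ nearest to the observed bits. By Chebyshev's inequality and Lem. 4, this misses the cluster of $Z_a$ with probability at most $4n\theta/\rho'^2$. Taking $\theta$ small and then $G$ large, the guess is the cluster of $Z_0$ with probability at least $1-\eta$, conditionally on each value of $Z_0$. Here $\eta>0$ is as small as we wish, and $M$ is unaffected.

*The contradiction.* Lem. 1 gives $\sum_i\omega_iP(E\mid Z_0=i)\ge0$ for every event $E$ determined by the bits. Let $E$ say that the guess is $C$ and $\xi_0=1$, and then that the guess is $C$ and $\xi_0=0$. This gives
$$\omega_C\cdot q\ge-\eta,\qquad\sum_{i\in C}\omega_i-\omega_C\cdot q\ge-\eta.$$
Hence $\sum_{i\in C}\omega_i\ge|\omega_C\cdot q|-3\eta$. By Eqns. 4 and 5, a positive multiple of $z_{t'}\cdot(\alpha_t-\alpha_{t'})$ is at least
$$\sum_Cc_C\Big[\Big(\frac\rho n-2\epsilon\Big)\|\omega_C\|_1-3\eta\Big]\ge\frac{\rho}{2nM}-3nM\eta.$$
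For small $\eta$ this is positive, contradicting the optimality of $\sigma$ at time $t'$. □

In words, if optimal autonomous behavior needs unbounded memory, then almost any physician improves on it, including one whose own prescriptions are worse than random.

## 6. APPLICATIONS

### 6.1 Nearly replaceable humans

We now allow the human a small positive value. A uniform belief grid, as in [8], uses a number of points polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. When $\varepsilon$ is the value of a full-rank human, polylogarithmically many nodes suffice.

**Theorem 4.** *Let $g$ have resolution $\delta$, and suppose $\varepsilon=V^g(s_0,z_0)-V(s_0,z_0)>0$. For $\eta\in(0,1]$, put*
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac2{\eta\varepsilon(1-\gamma)}\Big\rceil.$$
*Some controller with $|S|\,(nH\Lambda/(\delta\eta))^{O(n)}$ nodes has value at least $V^g(s_0,z_0)-(1+\eta)\varepsilon$.*

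*Proof.* Put $\zeta=\eta/(4H)$. We build the controller in layers $0,\dots,H$. A node carries a pair $(s,z)$, where $z(u)$ is the probability of reaching it with confounder $u$. It plays an optimal HR treatment for $(s,z)$.

Merge successors that have the same observed state and support, and whose log-ratios to the first coordinate of the support agree after rounding down to multiples of $\delta\zeta/2$. Their vectors are added. By Eqn. 1, log-ratios stay within $3H\Lambda$ of initial log-ratios. This gives the size bound.

For a merged node $z=\sum_kz_k$, write $z_k=w_k\,z\circ(\mathbf 1+e_k)$. Here $\circ$ is the entrywise product and $w_k=\|z_k\|_1/\|z\|_1$. Then $\sum_kw_ke_k=0$ and $\|e_k\|_\infty\le2\delta\zeta$.

An HA agent can turn the current intention into an outcome $k$ using the probabilities $w_k(\mathbf 1+G_s^+e_k/\zeta)$. This splits $z$ into the vectors $w_k\,z\circ(\mathbf 1+e_k/\zeta)$. By convexity,
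$$\sum_kV(s,z_k)-V(s,z)\le\zeta\,[V^g(s,z)-V(s,z)].$$

Let $L_t$ be the loss relative to $V(s_0,z_0)$ from running the controller to layer $t$ and then acting optimally for the node's belief. Consulting the human from that layer onward gains at most $\varepsilon+L_t$. Summing the last inequality over the layer, with weight $\gamma^t$, gives $L_t-L_{t-1}\le\zeta(\varepsilon+L_t)$. Therefore
$$\varepsilon+L_H\le(1-\zeta)^{-H}\varepsilon\le(1+\eta/2)\varepsilon.$$
Acting arbitrarily after layer $H$ loses at most a further $\eta\varepsilon/2$. □

### 6.2 Deciding whether the human can be replaced

Approximating $V$ and $V^g$ can reveal that they differ, but cannot establish equality. Thm. 1 makes a finite certificate of equality possible.

For a full-rank $g$, let $g_\lambda=\lambda g+(1-\lambda)/|X|$ be the same human with random lapses. She has full rank for $\lambda>0$. An agent can add lapses itself, so there is a threshold $\lambda^*\in[0,1]$ below which $g_\lambda$ is replaceable and above which she is not.

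Let $N$ be the bound of Thm. 1 for $g_\lambda$. A *tie* is a pair of controllers, each with at most $1+|S|N$ nodes, that begin with different treatments and have equal value from some state $(s,u)$. Each possible tie is a polynomial equation in $(\gamma,r)$, and setting $\gamma=0$ shows that it is nontrivial. For given transitions and human, ties thus occur only on a proper algebraic set.

**Theorem 5.** *There is an algorithm that takes a rational environment and initial belief, a rational full-rank human $g$ and a rational $\lambda\in(0,1)$, and reports whether $g_\lambda$ is replaceable. It is never wrong, and it halts whenever $\lambda\ne\lambda^*$ and there is no tie.*

The use of robustness to obtain decidability is in the spirit of [1]. We need to shorten a long counterexample at the price of a small tilt.

**Lemma 5.** *Given finitely many rational substochastic $d\times d$ matrices, a rational probability vector $z$, a rational vector $f$ and a rational $\tau\in(0,1)$, one can compute $N_0$ with the following property. If $zM_1\cdots M_tf>0$ for some product of the matrices, then*
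$$zD_1M'_1\cdots D_{t'}M'_{t'}f>0$$
*for some product of length $t'\le N_0$ and some diagonal matrices $D_l$ with diagonal entries in $\{1-\tau,1\}$.*

We prove this lemma in Sec. 6.3.

*Proof. (Proof of Thm. 5)* We run two searches in parallel. The first approximates $V$ and $V^{g_\lambda}$, and halts if it separates them.

The second enumerates controllers $\sigma$, integers $k$ and rationals $\tau\in(0,1)$. Write $\alpha$ for the value vector of $\sigma$ at the current node and observed state. Consider the inequalities
$$z\cdot\Big(\alpha-\beta-\frac{\gamma^k}{1-\gamma}\mathbf 1\Big)\ge0.\tag{6}$$
Here $z$ ranges over the $g_\lambda$-intention vectors of histories of $\sigma$. The vector $\beta$ ranges over the values of $k$-step HA plans whose first treatment differs from that of $\sigma$. If Eqn. 6 always holds, no first departure from $\sigma$ is profitable, so the human is replaceable.

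Include the node and the observed state in the matrix index. Violations of Eqn. 6 then take the form in Lem. 5, for finitely many vectors $f$, with the last intention absorbed into $f$. The search accepts if no tilted product of length at most $N_0$ gives a violation. By Lem. 5, acceptance is correct.

It remains to prove acceptance when $\lambda<\lambda^*$ and there is no tie. Take a replaceable $g'=g_{\lambda'}$ with $\lambda'>\lambda$, and an optimal controller $\sigma$ with at most $N$ nodes. We first note that, at any $(s,z)$,
$$V^{g_\lambda}(s,z)=V^{g'}(s,z)\quad\Longrightarrow\quad V^{g_\lambda}(s,z)=V(s,z).\tag{7}$$
Indeed, a $g'$-agent can simulate an optimal $g_\lambda$-agent by overwriting intentions at random. If this is optimal, it remains optimal conditionally on the event that the first $j$ intentions are all overwritten, which has positive probability. Letting $j\to\infty$ proves Eqn. 7.

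Each column of $g_\lambda$ is a strictly positive combination of the columns of $g'$, and these span $\mathbb R^U$. So for small $\tau$, every tilted $g_\lambda$-intention vector is a nonnegative combination of $g'$-intention vectors. This remains true after a final entrywise multiplication by any vector in a fixed neighborhood of $\mathbf 1$.

Fix a node and an observed state, and let $b$ be a limit of normalized tilted vectors there. By Lem. 1, $\alpha$ is optimal, even with the later help of $g'$, on a neighborhood of $b$ within its support.

Suppose that another treatment, followed by optimal $g_\lambda$-assisted play, also attains $b\cdot\alpha$. Then $V^{g_\lambda}=V^{g'}$ at each successor belief. By Eqn. 7 and Thm. 1, the same value is attained by a controller with at most $1+|S|N$ nodes that begins with this other treatment. Its value is at most $z\cdot\alpha$ for $z$ near $b$, with equality at $b$. Its value vector therefore equals $\alpha$ on the support of $b$, which is a tie.

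Every departure is thus strictly worse at every such $b$. By compactness the margin is uniform. For large $k$, Eqn. 6 holds for all tilted vectors, and the search accepts. □

### 6.3 Shortening a counterexample

We use the max-plus product $(P\otimes Q)(i,j)=\max_k[P(i,k)+Q(k,j)]$. Assign a $d\times d$ matrix to each letter of a finite alphabet, with entries either $-\infty$ or integers of absolute value at most $C$, where $C\ge1$. Write $\Phi(w)$ for the product along a word $w$.

The next lemma adapts the method of Colcombet and Daviaud [3]; see also [4]. It uses Simon's theorem [13]: for a morphism $\mu$ from nonempty words to a finite semigroup $\mathcal S$, every word has a factorization tree of height at most $9|\mathcal S|$ in which the leaves are letters and the children of any node with more than two children map to one idempotent.

**Lemma 6.** *Suppose that $\mu(w)$ determines which entries of $\Phi(w)$ are finite. For rational $\eta\in(0,1)$, one can compute $B$ such that, for every word $w$ and every $\theta\in(0,1]$, some word $w'$ satisfies*
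$$\mu(w')=\mu(w),\qquad\Phi(w')\le\theta\Phi(w)+\eta\theta|w|+B,\qquad|w'|\le(1+\eta)\theta|w|+B.$$

*Proof.* Add an isolated coordinate with weight one on every letter, so that the length bound follows from the matrix bound. We induct on the height of the tree, for all $\eta$ at once. Letters can be kept. A product of boundedly many factors is handled factor by factor.

It remains to treat a long product of factors with a common idempotent image. Its pattern of finite entries is a transitive relation. Call a strongly connected component that contains a cycle a *class*. For a word $v$ with this image, let $\Phi_c(v)$ be the largest entry within class $c$. This quantity is subadditive in $v$.

Fix an integer $k\ge dC^2/\eta^2$. Group the factors into runs of $k$, and select the shortest factor in every other run. This gives
$$w=w_-\,\bar w\,w_+,\qquad\bar w=a_0v_1a_1\cdots v_qa_q,\qquad\sum_l|a_l|\le|w|/k.$$
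Each $v_l$ is nonempty, and $v_l$ and $w_\pm$ have at most $3k$ factors each. If $i$ leads to the class $c$ and $c$ leads to $j$, then using the $a_l$ as connectors gives
$$\Phi(\bar w)(i,j)\ge\sum_l\Phi_c(v_l)-\eta|w|.\tag{8}$$

Let $\phi_l=(\Phi_c(v_l)/|v_l|)_c$, and let $\bar\phi$ be their average with weights $|v_l|$. By random sampling and a variance bound, some $k$ of these vectors, with repetitions allowed, have a plain average within $\eta$ of $\bar\phi$.

Fix a large computable integer $H_0$. Keep each sampled $v_l$ that is shorter than $H_0$. Shrink each of the others inductively by the factor $H_0/|v_l|$. Each resulting word satisfies $\Phi_c\le\ell(\phi_l(c)+2\eta)$ for all $c$, with an integer $\ell\le H_0$. Repeat it $H_0!/\ell$ times, and concatenate the results. We obtain a word $y$ of bounded length with
$$\Phi_c(y)\le H(\bar\phi(c)+3\eta),\qquad H=k\,H_0!.$$

Replace $\bar w$ by $\lceil\theta\sum_l|v_l|/H\rceil$ copies of $y$. On any path through these copies, all but at most $d$ copies are crossed within a class. By Eqn. 8, the new matrix is at most $\theta\Phi(\bar w)+4\eta\theta|w|$ plus a computable constant. Shrinking $w_\pm$ factor by factor proves the claim with $5\eta$ in place of $\eta$, which suffices. □

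**Lemma 7.** *Let the letters be the edges of a finite directed graph, and let each vertex carry a set of checked coordinates. Given $x_0\in[-\infty,a]^d$ with $a\ge0$, a walk defines $x_j=x_0\otimes\Phi(e_1\cdots e_j)$. Suppose that on some walk, $x_j\le-j$ on the checked coordinates at every position $j$. Then some walk with the same endpoints has $x_j\le0$ at every check. Its length is bounded by a computable function of $a,d,C$ and the number of vertices.*

*Proof.* Let $\mu$ record the endpoints of a walk, its pattern of finite entries, and the set of input coordinates that lead to a check along it. Non-walks map to a zero. Put $\eta=1/(50C)$ and $\eta'=\eta/60$. Take $B$ from Lem. 6 for $\eta'$, and an integer $t_0\ge\max(10a,B/\eta',1/\eta)$.

We may assume that the walk is longer than $t_0$. Cut it at $t_0$ and at the positions $t_{k+1}=t_k+\lceil\eta t_k\rceil$, the last piece possibly being shorter. The *type* of a cut consists of its vertex and the matrix $\Phi(e_1\cdots e_{t_k})/t_k$, rounded to multiples of $\eta'$.

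Erase loops in the sequence of types. This leaves boundedly many pieces, starting at cuts $k_1<k_2<\cdots$. The first starts with the type of $t_0$. Each later piece starts with the type at which its predecessor ends.

Keep the first $t_0$ edges. Put $L_1=t_0$, $\theta_j=L_j/t_{k_j}\le1$ and $L_{j+1}=\theta_jt_{k_j+1}$. Append the retained pieces, shrinking the $j$-th by the factor $\theta_j$ using Lem. 6. The ratios $L_{j+1}/L_j$ are at most $1+2\eta$, and all but the last are at least $1+\eta$. The total length is therefore bounded.

Before its $j$-th piece, the new walk has matrix at most $\theta_j\Phi(e_1\cdots e_{t_{k_j}})+E_j$, where
$$E_1\le\eta'L_1,\qquad E_{j+1}\le E_j+3\eta'L_{j+1}.$$
Summing the geometric series gives $E_j\le L_j/10$.

Consider an input coordinate that leads to a check in this piece. In the original walk its value was at most $-t_{k_j}+2C\eta t_{k_j}\le-t_{k_j}/2$. In the new walk it is thus at most $-L_j/2+a+L_j/10$. The new piece has length at most $5\eta L_j$, so it adds at most $L_j/10$. Since $a\le L_j/10$, every check is met. □

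*Proof. (Proof of Lem. 5)* Let $p_0$ be a positive lower bound on the positive entries of $z$ and of the matrices. Choose $m$ so that $\vartheta=(1-\tau)^m\le1/(8d^2)$. Put $\epsilon=\vartheta p_0^m/2$, and choose $D_0$ with $d^2(1-\tau)^{D_0}\le\epsilon^2$. Short products need no change. Write a long one as
$$zA_R\cdots A_1v>0,$$
where each block $A_l$ has $m$ factors, and $v$ is the last $D\in[D_0,D_0+m)$ factors applied to $f$. Write $v^\pm$ for its positive and negative parts, and $\mathbf e_j$ for the $j$-th unit vector.

*The last factors.* For $M\ge0$ and $0\le\kappa\le1$, we have $M(f^+-\kappa f^-)\ge(Mf)^+-\kappa(Mf)^-$. At each of the last $D$ steps, multiply by $1-\tau$ the coordinates where the untilted vector is negative. The result is at least $v^+-(1-\tau)^Dv^-$.

*One block.* Given $A(i,j)>0$, tilt the block by multiplying by $1-\tau$, at each step, every state that is not on a path from $i$ to $j$. The tilted matrix satisfies $\vartheta A\le\tilde A\le A$ and $\tilde A(i,j)=A(i,j)$. Moreover, $\tilde A(i',j')=\vartheta A(i',j')$ unless both $A(i',j)$ and $A(i,j')$ are positive.

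Suppose that $\Gamma>0$, that $\nu\ge0$, and that $\nu\le\epsilon\Gamma$ on $\{j':A(i,j')>0\}$. In any row, the exceptional entries contribute at most $\epsilon\Gamma$ to $\tilde A\nu$. If they occur in row $i'$, this is at most half of $\Gamma\tilde A(i',j)$. Hence
$$\tilde A(\Gamma\mathbf e_j-\nu)\ge\tfrac12A(i,j)\,\Gamma\,\mathbf e_i-\vartheta A\nu.\tag{9}$$

*A dominant path.* Put $z_l=zA_R\cdots A_{l+1}$. Choose $i_0$ to maximize $z_0(i)v^+(i)$, and then successively choose $i_l$ to maximize $z_l(i)A_l(i,i_{l-1})$. Let $P_l=v^+(i_0)\prod_{k\le l}A_k(i_k,i_{k-1})$. Since $z_0\cdot v>0$,
$$z_lA_l\cdots A_1v^-\le d^{\,l+1}z_l(i_l)P_l.$$
For $l<R$, let $J_l$ be the support of row $i_{l+1}$ of $A_{l+1}$. Let $J_R$ be the support of $z$. Applying the inequality at $l+1$, or at $R$ when $l=R$, gives $A_l\cdots A_1v^-\le d^{\,l+2}P_l/\epsilon$ on $J_l$.

The recursion in Eqn. 9 produces $\Gamma_l=2^{-l}P_l$ and $\nu_l=(1-\tau)^D\vartheta^lA_l\cdots A_1v^-$. By the choice of $m$ and $D$,
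$$\nu_l\le\epsilon\,(4d)^{-l}\,\Gamma_l\quad\text{on }J_l.\tag{10}$$

*Shortening.* Form the graph with vertices $(i_l,J_l)$, checked sets $J_l$, and an edge from $(i_{l-1},J_{l-1})$ to $(i_l,J_l)$ for each block. Give that edge the matrix
$$\Phi(j',i')=\Big\lceil\log_2\frac{2d\,\vartheta A_l(i',j')}{A_l(i_l,i_{l-1})}\Big\rceil.$$
Start from $x_0=\log_2(\nu_0/(\epsilon\Gamma_0))$. This has a computable upper bound, since $v$ belongs to a known finite set. Along any walk, the recursion in Eqn. 9 satisfies
$$\frac{\nu_l}{\epsilon\Gamma_l}\le2^{x_l}\le(2d)^l\frac{\nu_l}{\epsilon\Gamma_l}.$$

Eqn. 10 therefore gives the hypothesis of Lem. 7. On the resulting bounded walk every check holds, so Eqn. 9 applies at every block. The final tilted vector is at least $\Gamma\mathbf e_{i_R}-\nu$, with $\nu\le\epsilon\Gamma$ on the support of $z$. Its product with $z$ is at least $(p_0-\epsilon)\Gamma>0$. □

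## 7. CONCLUSION

We asked when a human with private information can be removed from a finite discounted decision problem at no loss. For every full-rank human, and for almost every human in any fixed environment, this can happen only if a finite controller is exactly optimal. In the full-rank case we bounded its size with the optimal exponent, treated nearly replaceable humans, and obtained a decision procedure away from ties and the threshold noise level.

Three limitations remain. Thm. 3 gives no size bound. The algorithm of Thm. 5 establishes decidability and is far from practical. All results concern a known model in which the human's policy is fixed.
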